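\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\ridge}{\mathcal{R}_\Omega}
\newcommand{\omax}{\omega_{\max}}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\cl}[1]{\overline{#1}}

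\begin{document}

\title{Infinity Ground States at the High Ridge: Tangent Cones, Creases, and Rigidity of Stadium-Like Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinity ground states are the positive viscosity solutions of $\min(|\nabla u|-\lambda_\infty u,-\Delta_\infty u)=0$ with zero boundary values. Like the distance function and the infinity harmonic potential, they minimize the quotient $\|\nabla u\|_{\mathrm L^\infty}/\|u\|_\infty$. We prove that, in any bounded domain of $\R^n$ with $n\ge2$, every normalized ground state is tangent to the distance function at each of its maximum points, and that it inherits the creases of the common tangent cone. This yields a dichotomy. Either the domain is stadium-like and the ground state is a multiple of the distance function, or the ground state fails to be differentiable on a set of positive length outside its maximum set. In a convex polytope this set contains a Lipschitz hypersurface. As a consequence, the infinity harmonic potential is a ground state if and only if the domain is stadium-like. We also show that, at an isolated point of the high ridge, the potential is a round cone up to an explicit logarithmic correction. The proofs use neither convexity, nor boundary regularity, nor approximation by the $p$-Laplacian.
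\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation and Main Contributions}

Let $\Omega\subset\R^n$, $n\geq2$, be a bounded domain, that is, a bounded connected open set. Its distance function, inradius and high ridge are
\[
d_\Omega(x):=\dist(x,\partial\Omega),\qquad r_\Omega:=\max_{\cl\Omega}d_\Omega,\qquad \ridge:=\{x\in\Omega: d_\Omega(x)=r_\Omega\}.
\]
Among Lipschitz functions vanishing on $\partial\Omega$, the smallest value of $\|\nabla u\|_{\mathrm L^\infty}/\|u\|_\infty$ is $\lambda_\infty:=1/r_\Omega$, see \cite{JLM99}. Bungert and Korolev \cite{BK} showed that all minimizers solve one and the same equation in divergence form, whose flux transports mass from the high ridge to the boundary. They also observed that the non-negative minimizers which equal $r_\Omega$ on $\ridge$ lie between two extremal ones,
\begin{equation}\label{eq:sandwich}
\din:=\max\big(r_\Omega-\dist(\cdot,\ridge),0\big)\ \le\ u\ \le\ d_\Omega .
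\end{equation}

Apart from $d_\Omega$, two kinds of minimizers are singled out in \cite{BK}. \emph{Infinity ground states} are the positive solutions of
\begin{equation}\label{eq:gs}
\min\big(|\nabla u|-\lambda_\infty u,\,-\Delta_\infty u\big)=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Delta_\infty u:=\langle\nabla u,D^2u\,\nabla u\rangle$. The \emph{infinity harmonic potential} is the solution of
\begin{equation}\label{eq:potential}
\Delta_\infty U=0\ \text{ in }\Omega\setminus\ridge,\qquad U=r_\Omega\ \text{ on }\ridge,\qquad U=0\ \text{ on }\partial\Omega .
\end{equation}
The divergence equation cannot tell these minimizers apart. In \cite[Section 1.2]{BK} they are said to differ except on very special domains. For ground states and potentials, to our knowledge, this has been verified only in examples. We therefore ask:
\begin{enumerate}
\item Where do ground states and potentials lie between the two bounds in \eqref{eq:sandwich}, and for which domains is the potential a ground state?
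\item Infinity harmonic functions are differentiable everywhere. Are ground states differentiable away from their maximum points?
\end{enumerate}
We shall see that near an isolated point of the ridge the potential follows the lower bound in \eqref{eq:sandwich}, whereas a ground state that peaks there follows the upper one. The answer to the second question is negative, except on the domains where the two bounds agree.

Our \textbf{main contributions} are as follows. They hold for all ground states, including those that are not limits of $p$-Laplacian eigenfunctions.
\begin{itemize}
\item A ground state with maximum $r_\Omega$ satisfies $u(x)=d_\Omega(x)+o(|x-x_0|)$ at each of its maximum points $x_0$ (Theorem~\ref{thm:tangent}).
\item Every crease of this tangent cone is accompanied by a set of at least the same dimension on which $u$ itself is not differentiable (Theorem~\ref{thm:creases}).
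\item Unless $u=d_\Omega=\din$, the non-differentiability points of $u$ outside its maximum set have positive $\Hm^1$-measure (Theorem~\ref{thm:dichotomy}). In particular, $U$ is a ground state if and only if $d_\Omega=\din$ (Corollary~\ref{cor:potential}).
\item At an isolated point $x_0$ of the high ridge,
\[
U(x_0+s\theta)=r_\Omega-s+\frac{s}{4\log(1/s)}\big(\varphi(\theta)^2+o(1)\big)\qquad(s\downarrow0,\ |\theta|=1),
\]
where $\varphi(\theta)$ is the smallest angle between $\theta$ and a direction in which the inscribed ball touches $\partial\Omega$ (Theorem~\ref{thm:potential}).
\end{itemize}

The remainder of the introduction reviews earlier work and fixes notation. Section~\ref{sec:main} states and proves the results on ground states. Section~\ref{sec:potential} treats the potential, and Section~\ref{sec:outlook} lists some open questions.

\subsection{Earlier Results on Special Minimizers}

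Equation \eqref{eq:gs} was derived by Juutinen, Lindqvist and Manfredi \cite{JLM99} as the limit of the eigenvalue problem for the $p$-Laplacian. Solutions obtained in this way are called \emph{variational}. There are also non-variational ones \cite{HSY}. The domains in which $d_\Omega$ is a ground state were studied in \cite{JLM01,Yu}, and those in which it is infinity harmonic off the ridge in \cite{CF15}.

Lindgren \cite{Lin} found a convex domain whose potential is not a ground state. For the square the two functions had been conjectured to coincide, and they are numerically very close \cite{BBT}. Brustad \cite{Bru} disproved the conjecture by computing the potential of the square explicitly. That potential violates $|\nabla U|\ge\lambda_\infty U$ on the diagonals, and this example guided the present work. For a recent treatment of planar infinity harmonic functions which includes it, see \cite{Xu}.

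Yu \cite{Yu} studied the local slopes of ground states and the set on which they are infinity harmonic. In convex polygons, Lindgren and Lindqvist \cite{LL} proved that variational ground states are infinity harmonic and have a continuous gradient outside certain curves. The result closest to our dichotomy is due to Crasta and Fragal\`a \cite{CF19}: if $\Omega$ is \emph{convex} and a \emph{variational} ground state is of class $C^{1,1}$ outside the high ridge, then $\Omega$ is stadium-like. Since infinity harmonic functions need not be $C^{1,1}$ either, that result leaves room for $C^1$ or $C^{1,\alpha}$ regularity of ground states. We exclude even differentiability, and we need neither of the other two hypotheses.

\subsection{Viscosity Solutions and Contact Directions}

All equations are understood in the viscosity sense. Thus a \emph{ground state} is a function $u\in C(\cl\Omega)$, positive in $\Omega$ and zero on $\partial\Omega$, such that for $C^2$ test functions $\phi$ and $y\in\Omega$
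\begin{align}
u-\phi\text{ has a local minimum at }y\ &\Longrightarrow\ |\nabla\phi(y)|\ge\lambda_\infty u(y)\ \text{ and }\ \Delta_\infty\phi(y)\le0,\label{eq:super}\\
u-\phi\text{ has a local maximum at }y\ &\Longrightarrow\ |\nabla\phi(y)|\le\lambda_\infty u(y)\ \text{ or }\ \Delta_\infty\phi(y)\ge0.\label{eq:sub}
\end{align}
In particular, $u$ is infinity superharmonic. We call $u$ \emph{normalized} if $\max u=r_\Omega$, and we write
\[
\omax(u):=\{x\in\Omega:u(x)=\max u\},\qquad \Sigma(u):=\{x\in\Omega: u\text{ is not differentiable at }x\}.
\]
A normalized ground state is $1$-Lipschitz, so $u\le d_\Omega$ and $\omax(u)\subset\ridge$. We recall the proof in Lemma~\ref{lem:cones}.

We use three known facts about infinity harmonic functions.
\begin{itemize}
\item[(F1)] Problem \eqref{eq:potential} has a unique solution $U\in C(\cl\Omega)$, and $U$ is $1$-Lipschitz \cite{Jen,ACJ}. A non-negative infinity superharmonic function on a connected open set is either positive or identically zero \cite{ACJ}.
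\item[(F2)] Infinity harmonic functions are differentiable at every point \cite{ES}.
\item[(F3)] Let $v\ge0$ be infinity harmonic in a punctured ball with center $x_0$. Then either the singularity is removable, or $v(x)=v(x_0)+c|x-x_0|+o(|x-x_0|)$ for some $c\ne0$ \cite{SWY}.
\end{itemize}

Let $\Sph$ be the unit sphere and $\dist_\Sph$ its geodesic distance.

\begin{definition}[Contact directions]
For $x_0\in\ridge$ we set
\[
K(x_0):=\{e\in\Sph: x_0+r_\Omega e\in\partial\Omega\},\qquad P(x_0):=\conv K(x_0),
\]
and for $\xi\in\R^n$
\[
H_{x_0}(\xi):=\max_{e\in K(x_0)}e\cdot\xi,\qquad F_{x_0}(\xi):=\{q\in P(x_0): q\cdot\xi=H_{x_0}(\xi)\}.
\]
We omit $x_0$ when it is clear from the context.
\end{definition}

The segments $[x_0,x_0+r_\Omega e]$, $e\in K$, are the rays along which the transport problem of \cite{BK,CDJ} can move mass from $x_0$ to the boundary. The set $K$ is compact and non-empty, $P\cap\Sph=K$, and the face $F(\xi)$ is the convex hull of $K\cap F(\xi)$. The function $H$ is differentiable at $\xi$ exactly when $F(\xi)$ is a single point. It is classical \cite{CS} that
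\begin{equation}\label{eq:dcone}
d_\Omega(x_0+h)=r_\Omega-H(h)+o(|h|).
\end{equation}
Since $x_0$ maximizes $d_\Omega$, it follows that $H\ge0$, or equivalently $0\in P$.

\begin{definition}[Stadium-like domains]
The domain $\Omega$ is \emph{stadium-like} if $d_\Omega=r_\Omega-\dist(\cdot,\ridge)$ in $\Omega$, that is, if $d_\Omega=\din$.
\end{definition}

Balls, stadiums and annuli are examples. In \cite{BK} the term refers to the condition $\Omega=\{\dist(\cdot,\ridge)<r_\Omega\}$. The two notions agree for convex domains, where they describe the tubular neighborhoods of compact convex sets with empty interior. In general ours is more restrictive, as the union of two overlapping congruent discs shows. The following is well known.

\begin{proposition}\label{prop:stadium}
If $\Omega$ is stadium-like, then $d_\Omega$ is differentiable and infinity harmonic in $\Omega\setminus\ridge$. Moreover, $d_\Omega=U$ and this function is a ground state.
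\end{proposition}

\begin{proof}
Let $x\in\Omega\setminus\ridge$, and let $x_0\in\ridge$ and $z\in\partial\Omega$ be nearest points to $x$. Then $|x_0-x|+|x-z|=r_\Omega\le|x_0-z|$, so $x$ lies inside the segment $[x_0,z]$. We have $r_\Omega-|\cdot-x_0|\le d_\Omega\le|\cdot-z|$, with equality on this segment. Hence $d_\Omega$ is affine on the segment and differentiable at $x$, with a unit gradient parallel to the segment. It follows that $d_\Omega$ is infinity harmonic and solves \eqref{eq:gs} in $\Omega\setminus\ridge$. At a point of $\ridge$ no test function touches $d_\Omega$ from below, and those touching from above have $|\nabla\phi|\le1=\lambda_\infty d_\Omega$.
\end{proof}

\section{Ground States near Their Maximum Points}\label{sec:main}

\subsection{Main Results}

In this subsection $\Omega\subset\R^n$, $n\ge2$, is any bounded domain and $u$ is any normalized ground state. The first theorem is proved in Section~\ref{sec:barrier}, and the other two at the end of Section~\ref{sec:forks}.

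\begin{theorem}[Tangent cones]\label{thm:tangent}
For every $x_0\in\omax(u)$ we have, as $h\to0$,
\[
u(x_0+h)=r_\Omega-H_{x_0}(h)+o(|h|)=d_\Omega(x_0+h)+o(|h|).
\]
\end{theorem}

A function with a creased tangent cone may well be smooth away from the vertex. The next theorem shows that this does not happen for ground states.

\begin{theorem}[Creases]\label{thm:creases}
Let $x_0\in\omax(u)$ and $\xi\in\R^n$. Suppose that the face $F_{x_0}(\xi)$ has dimension $k$ with $1\le k\le n-1$, and let $E$ be the $k$-dimensional linear space parallel to it. For every $\delta>0$ there are $b,\rho_0>0$ such that, for $0<\rho<\rho_0$, the orthogonal projection of
\begin{equation}\label{eq:singset}
\Sigma(u)\cap B_{\delta\rho}(x_0+\rho\xi)
\end{equation}
onto $E^\perp$ contains an $(n-k)$-dimensional ball of radius $b\rho$. If $k=1$, the set \eqref{eq:singset} contains the graph of a Lipschitz function over this ball.
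\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Exactly one of the following statements is true.
\begin{enumerate}
\item[(A)] The domain is stadium-like and $u=d_\Omega$.
\item[(B)] There are $x_0\in\omax(u)$, $j\in\{1,\dots,n-1\}$ and $c>0$ such that
\[
\Hm^j\Big(\big(\Sigma(u)\setminus\omax(u)\big)\cap B_\rho(x_0)\Big)\ge c\rho^j\qquad\text{for all small }\rho>0.
\]
\end{enumerate}
If (A) fails and $K(x)$ is finite for all $x\in\omax(u)$, then (B) holds with $j=n-1$ and $\Sigma(u)\setminus\omax(u)$ contains a Lipschitz hypersurface.
\end{theorem}

Positive $\Hm^j$-measure for some $j\geq1$ implies positive $\Hm^1$-measure. We record three consequences.

\begin{corollary}[Rigidity]\label{cor:rigidity}
The following are equivalent:
\begin{enumerate}
\item[(i)] for some neighborhood $V\subset\Omega$ of $\omax(u)$, the function $u$ is differentiable at $\Hm^1$-almost every point of $V\setminus\omax(u)$;
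\item[(ii)] for some open neighborhood $V\subset\Omega$ of $\omax(u)$, the function $u$ is infinity harmonic in $V\setminus\omax(u)$;
\item[(iii)] $\Omega$ is stadium-like and $u=d_\Omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:stadium} gives (iii)$\Rightarrow$(ii), and (F2) gives (ii)$\Rightarrow$(i). Statement (i) excludes (B), so it implies (iii).
\end{proof}

\begin{corollary}[Potentials versus ground states]\label{cor:potential}
The infinity harmonic potential of a bounded domain is an infinity ground state if and only if the domain is stadium-like.
\end{corollary}

\begin{proof}
Since $U\le d_\Omega$, we have $\omax(U)=\ridge$. If $U$ is a ground state, it therefore satisfies (ii). The converse is Proposition~\ref{prop:stadium}.
\end{proof}

\begin{corollary}[Polytopes]
In a convex polytope, every ground state fails to be differentiable along a Lipschitz hypersurface that is disjoint from its maximum set.
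\end{corollary}

\begin{proof}
An inscribed ball touches each facet at most once, so the sets $K(x)$ are finite. A stadium-like domain is a union of balls of radius $r_\Omega$, and a polytope is not.
\end{proof}

\begin{remark}[Relation to previous results]
For semiconcave functions, the propagation of singularities from a face of the superdifferential is well understood \cite{ACS,AC}, and Theorem~\ref{thm:creases} is modeled on those results. Ground states of general domains are not known to be semiconcave. The role of semiconcavity is played by Lemma~\ref{lem:fork} below, which uses both \eqref{eq:super} and \eqref{eq:sub}.
\end{remark}

\subsection{Cones and a Logarithmic Barrier}\label{sec:barrier}

After a dilation we may assume, for the rest of the paper, that
\[
r_\Omega=\lambda_\infty=\max u=1 .
\]
We begin with two forms of comparison with cones in the spirit of \cite{CEG}. The second is a variant of the lower bound for the slope of a ground state in \cite{Yu}.

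\begin{lemma}[Cones]\label{lem:cones}
Let $D\subset\Omega$ be open.
\begin{enumerate}
\item[(a)] Let $y\in\cl D$ and $m\ge\max_{\cl D}u$. If $u\le u(y)+m|\cdot-y|$ on $\partial D$, then the same holds in $D$. In particular, $u$ is $1$-Lipschitz on $\cl\Omega$ and $u\le d_\Omega$.
\item[(b)] For every $x\in D$ there is $z\in\partial D$ with $u(z)+u(x)|z-x|\le u(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\eps,\delta>0$ with $2\delta\diam D<\eps$, and put $\phi(z):=u(y)+(m+\eps)|z-y|-\delta|z-y|^2$. Then $u\le\phi$ on $\partial D\cup\{y\}$. In $D\setminus\{y\}$ we have $|\nabla\phi|>m\ge u$ and $\Delta_\infty\phi<0$. By \eqref{eq:sub}, $u-\phi$ has no positive maximum. Now let $\eps\to0$. The last assertion is the case $D=\Omega$, $m=1$.

(b) Suppose the contrary. By compactness there are $0<a<u(x)$ and $0<\delta<a/(4\diam D)$ such that $u(z)>u(x)-a|z-x|+\delta|z-x|^2$ on $\partial D$. Put
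\[
\psi(s):=a\sqrt{s^2+\eps^2}-a\eps-\delta s^2,\qquad \phi(z):=u(x)-\psi(|z-x|).
\]
For small $\eps>0$ we have $\phi<u$ on $\partial D$ and $0<\psi'\le a$ on $(0,\diam D]$, and also $\psi''(s)<0$ for $s\ge u(x)-a$. Since $\phi(x)=u(x)$, the minimum of $u-\phi$ over $\cl D$ is attained at some $y\in D$. By \eqref{eq:super}, $u(y)\le|\nabla\phi(y)|\le a$, so $|y-x|\ge u(x)-a$ by (a). But then $\Delta_\infty\phi(y)=-\psi''(\psi')^2>0$, which contradicts \eqref{eq:super}.
\end{proof}

Next we perturb the cone $1-|x|$. Write $x=s\theta$ with $s>0$ and $\theta\in\Sph$. Given a function $G$ on $\Sph$ and $T\in\R$, consider, on the set where $\tau>0$,
\begin{equation}\label{eq:w}
w(s\theta):=1-s+\frac{s\,G(\theta)}{\tau},\qquad \tau:=T+\log(1/s).
\end{equation}
Wherever $G$ is of class $C^2$ we have
\begin{equation}\label{eq:key}
s\tau^2\Delta_\infty w=A\Big(1+\frac2\tau\Big)\big(AG-|\nabla G|^2\big)+\frac1\tau D^2G(\nabla G,\nabla G),\qquad A:=1-\frac G\tau-\frac G{\tau^2},
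\end{equation}
where the derivatives of $G$ are taken on the sphere. To see this, let $g:=G/\tau$, so that $A=1-g+g_\tau$ and $\nabla w=-A\theta+\nabla g$. With $Q:=\frac12|\nabla w|^2=\frac12(A^2+|\nabla g|^2)$ we obtain
\begin{align*}
s\Delta_\infty w&=AQ_\tau+\nabla g\cdot\nabla Q\\
&=A^2(g_{\tau\tau}-g_\tau)+2A\,\nabla g\cdot\nabla g_\tau-A|\nabla g|^2+D^2g(\nabla g,\nabla g).
\end{align*}
Inserting $g=G/\tau$ gives \eqref{eq:key}. For large $\tau$ the sign of $\Delta_\infty w$ is thus governed by that of $G-|\nabla G|^2$. This expression vanishes when $G$ is one quarter of a squared distance function.

\begin{proposition}[Logarithmic Hopf lemma]\label{prop:hopf}
Let $v$ be $1$-Lipschitz on $\cl B_1$ and infinity superharmonic in $B_1\setminus\{0\}$, with $v(0)=1$. Suppose that $Z:=\{\theta\in\Sph:v(\theta)=0\}$ is non-empty. Then, as $s\downarrow0$ and uniformly in $\theta\in\Sph$,
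\[
v(s\theta)\ge1-s+\frac{s}{4\log(1/s)}\big(\dist_\Sph(\theta,Z)^2-o(1)\big).
\]
\end{proposition}

\begin{proof}
Note that $v(s\theta)\ge1-s\ge0$. Fix $\eps\in(0,1)$. Averaging over rotations with a smooth kernel, we find $\chi\in C^\infty(\Sph)$ with $|\nabla\chi|\le1$ and
\[
\dist_\Sph(\cdot,Z)-3\eps\le\chi\le\dist_\Sph(\cdot,Z)-\eps .
\]
Let $G:=\frac{1-\eps}{4}\max(\chi,0)^2$. On $\{G>0\}$ this function is smooth, and $|\nabla G|^2\le(1-\eps)G$ and $|D^2G|\le C$. Since $A\to1$ uniformly as $\tau\to\infty$, formula \eqref{eq:key} shows that for large $T$
\[
s\tau^2\Delta_\infty w\ge G\Big(\frac\eps4-\frac C\tau\Big)>0\qquad\text{if }0<s<1\text{ and }G(\theta)>0.
\]
On $\Sph$, the function $v$ has a positive lower bound on the support of $G$. After increasing $T$ we therefore have $w=G/T\le v$ on $\Sph$. Moreover $w\le v$ at the origin and wherever $G=0$. A positive maximum of $w-v$ would thus be attained at an interior point at which $w$ is smooth and $\Delta_\infty w>0$. This is impossible, because $v$ is infinity superharmonic. Hence $v\ge w$ in $\cl B_1$, and the claim follows since $\eps$ is arbitrary.
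\end{proof}

The gain in Proposition~\ref{prop:hopf} is only logarithmic. For a ground state, Lemma~\ref{lem:cones}(b) turns it into a first-order effect on a much smaller scale.

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Let $x_0=0$. Since $u\le d_\Omega$, formula \eqref{eq:dcone} reduces the claim to the bound $u(x)\ge1-H(x)-o(|x|)$. We have $B_1\subset\Omega$, and the zeros of $u$ on $\Sph$ are exactly the points of $K$.

Let $0<|x|<1$ and $\rho:=|x|^{1/2}$. By Lemma~\ref{lem:cones}(b) with $D=B_\rho$, there is $\theta=\theta(x)\in\Sph$ such that $u(x)\ge u(\rho\theta)+u(x)|\rho\theta-x|$. Using $u(x)\ge1-|x|$ and $\rho-\theta\cdot x\le|\rho\theta-x|\le2\rho$, we get
\begin{equation}\label{eq:transfer}
u(x)\ge1-\theta\cdot x-2\rho|x|+\big[u(\rho\theta)-(1-\rho)\big].
\end{equation}
The term in square brackets is non-negative. Since $u(x)\le1$, it is at most $3|x|=3\rho^2$. Proposition~\ref{prop:hopf} now gives
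\[
\dist_\Sph(\theta,K)^2\le12\rho\log(1/\rho)+o(1)\longrightarrow0\qquad\text{as }x\to0.
\]
Hence $\theta\cdot x\le H(x)+o(|x|)$, and \eqref{eq:transfer} is the desired bound.
\end{proof}

\subsection{Descent Paths and Forks}\label{sec:forks}

In this subsection we work with $f:=\log u$.

\begin{definition}[Descent paths]
Let $x\in\Omega$ and $0<r<d_\Omega(x)$. A \emph{descent path} from $x$ of duration $r$ is a $1$-Lipschitz curve $\gamma:[0,r]\to\Omega$ such that $\gamma(0)=x$ and
\[
f(\gamma(t))\le f(x)-t\qquad\text{for all }t\in[0,r].
\]
Its \emph{mean velocity} is the vector $(\gamma(r)-x)/r$.
\end{definition}

Descent paths exist. Indeed, Lemma~\ref{lem:cones}(b), applied to balls of radius $r/N$, yields points $x=x_0,x_1,\dots,x_N$ with $|x_{i+1}-x_i|=r/N$ and $f(x_{i+1})\le f(x_i)+\log(1-r/N)\le f(x_i)-r/N$. By the Arzel\`a--Ascoli theorem, a subsequence of the corresponding polygons converges to a descent path. For the same reason, for fixed $r$ the set of mean velocities is compact and has a closed graph as a function of $x$.

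Two descent paths which separate on a given scale might still leave their common starting point tangentially. The next lemma rules this out. A fork limits the rate of ascent, the limited ascent improves the Lipschitz constant on the next scale, and the improved Lipschitz constant keeps the paths straight.

\begin{lemma}[Forks persist]\label{lem:fork}
For $0<\eps<\alpha\le1$ there is $\eta=\eta(\alpha,\eps)>0$ with the following property. Let $0<r\le\eta$, let $\cl B_r(x)\subset\Omega$, and let $f$ be $(1+\eta)$-Lipschitz on $\cl B_r(x)$. Suppose that two descent paths from $x$ of duration $r$ have mean velocities $v_1,v_2$ with $|v_1-v_2|\ge2\alpha$. Then
\begin{equation}\label{eq:wedge}
f(x+h)\le f(x)-v_i\cdot h+\eps|h|\qquad\text{for }|h|\le\eps r/4\text{ and }i=1,2.
\end{equation}
In particular, $x\in\Sigma(u)$.
\end{lemma}

\begin{proof}
Set
\[
\beta:=\frac{\alpha^2}{8},\qquad \vartheta:=\frac{\beta^2}{24},\qquad \eta_j:=\frac{\eps^2\vartheta^{j+1}}{32},\qquad \eta:=\eta_1,\qquad t_j:=\vartheta^jr .
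\]
Then $t_j\le\eta_{j+1}$. Let $\gamma_1,\gamma_2$ be the two paths, and let $v_i^j:=(\gamma_i(t_j)-x)/t_j$, so that $|v_i^j|\le1$ and $v_i^0=v_i$. We prove by induction that
\begin{equation}\label{eq:induction}
f\text{ is }(1+\eta_j)\text{-Lipschitz on }\cl B_{t_j}(x),\qquad |v_i^j-v_i|\le\frac\eps4\sum_{l=0}^{j-1}\vartheta^{l/2}.
\end{equation}
The last expression is at most $\eps/2$. For $j=0$ there is nothing to prove. Assume \eqref{eq:induction} for some $j$ and write $t=t_j$.

\emph{Step 1: the paths are almost straight.} From $t\le f(x)-f(\gamma_i(t))\le(1+\eta_j)t|v_i^j|$ we get $|v_i^j|^2\ge1-2\eta_j$. Since $\gamma_i$ is $1$-Lipschitz, $v_i^j=\vartheta v_i^{j+1}+(1-\vartheta)q$ for some $|q|\le1$. Therefore
\[
1-2\eta_j\le|v_i^j|^2\le1-\vartheta(1-\vartheta)|v_i^{j+1}-q|^2 .
\]
It follows that $|v_i^{j+1}-v_i^j|=(1-\vartheta)|v_i^{j+1}-q|\le\sqrt{2\eta_j/\vartheta}=\frac\eps4\vartheta^{j/2}$. This is the second part of \eqref{eq:induction} for $j+1$.

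\emph{Step 2: the ascent is slow.} For $|h|\le t$ we have $|tv_i^j-h|\le t-v_i^j\cdot h+|h|^2/(2t)$, and hence
\begin{equation}\label{eq:support}
f(x+h)\le f(\gamma_i(t))+(1+\eta_j)|tv_i^j-h|\le f(x)-v_i^j\cdot h+2\eta_jt+\frac{|h|^2}{t}.
\end{equation}
Since $|v_1^j-v_2^j|\ge2\alpha-\eps\ge\alpha$, the parallelogram identity gives $\frac12|v_1^j+v_2^j|\le1-\beta$. Let $R:=\beta t/4$, and note that $2\eta_jt\le\beta R/4$. Averaging \eqref{eq:support} over $i=1,2$, we find
\[
f(z)\le f(x)+(1-\beta/2)R\qquad\text{for }z\in\cl B_R(x).
\]

\emph{Step 3: the Lipschitz constant improves.} We have $t_{j+1}=\beta R/6$, and $f$ is $2$-Lipschitz on $\cl B_t(x)$. So for $y\in\cl B_{t_{j+1}}(x)$ and $z\in\partial B_R(x)$,
\[
f(z)-f(y)\le\Big(1-\frac\beta2\Big)R+\frac\beta3R=\Big(1-\frac\beta6\Big)R\le|z-y| .
\]
With $m:=\max_{\cl B_R(x)}u$, the mean value theorem for the exponential function yields $u(z)\le u(y)+m|z-y|$. By Lemma~\ref{lem:cones}(a) this inequality extends to all $z\in\cl B_R(x)$. Thus $u$ is $m$-Lipschitz on $\cl B_{t_{j+1}}(x)$. The Lipschitz constant of $f$ on that ball is therefore at most
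\[
\frac{m}{\min_{\cl B_R(x)}u}\le e^{4R}\le e^{t/8}\le1+t\le1+\eta_{j+1}.
\]
This completes the induction.

Now let $0<|h|\le\eps r/4$, and choose $j$ with $\eps t_{j+1}/4<|h|\le\eps t_j/4$. Then $|h|^2/t_j\le\eps|h|/4$ and $2\eta_jt_j\le8\eta_j|h|/(\eps\vartheta)\le\eps|h|/4$. Together with $|v_i^j-v_i|\le\eps/2$, inequality \eqref{eq:support} gives \eqref{eq:wedge}. If $f$ were differentiable at $x$, then \eqref{eq:wedge} would imply $|\nabla f(x)+v_i|\le\eps$ for $i=1,2$. This is incompatible with $|v_1-v_2|\ge2\alpha>2\eps$.
\end{proof}

It remains to find forks. Let $x_0=0\in\omax(u)$. Since $u\ge1-|\cdot|$ and $u$ is $1$-Lipschitz,
\begin{equation}\label{eq:flip}
f\text{ is }(1-R)^{-1}\text{-Lipschitz on }\cl B_R\qquad\text{for }0<R<1.
\end{equation}
For $\zeta\in\R^n$ and $0<\rho<1/(1+|\zeta|)$, let $\Gamma_\rho(\zeta)$ be the set of mean velocities of the descent paths from $\rho\zeta$ of duration $\rho$.

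\begin{lemma}[Limit velocities]\label{lem:velocities}
If $\rho_l\to0$, $\zeta_l\to\zeta$, $v_l\in\Gamma_{\rho_l}(\zeta_l)$ and $v_l\to v$, then $v\in K\cap F(\zeta)$.
\end{lemma}

\begin{proof}
We have $f(\rho_l(\zeta_l+v_l))\le f(\rho_l\zeta_l)-\rho_l$. By Theorem~\ref{thm:tangent}, $f(\rho\,\cdot)/\rho\to-H$ locally uniformly. Hence $H(\zeta+v)\ge H(\zeta)+1$. Choose $e\in K$ with $e\cdot(\zeta+v)=H(\zeta+v)$. Both inequalities $e\cdot\zeta\le H(\zeta)$ and $e\cdot v\le1$ must then be equalities. Thus $e\in F(\zeta)$ and $v=e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:creases}]
Let $x_0=0$ and $F:=F(\xi)$, and note that $\xi\in E^\perp$. Fix a point $q$ in the relative interior of $F$, and take the midpoint if $k=1$. Then $|q|<1$. Put $\alpha:=(1-|q|)/4$ and $\eps:=\alpha/2$.

\emph{Step 1: choice of a cylinder.} As $z\to0$, all accumulation points of the sets $K\cap F(\xi+z)$ lie in $K\cap F$. So we can choose $0<a<\min(\delta/2,\eps/16)$ such that
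\[
\dist(e,K\cap F)<\eps\qquad\text{for }|z|\le a\text{ and }e\in K\cap F(\xi+z).
\]
If $z\in E\setminus\{0\}$ and $e\in F(\xi+z)$, then $(e-q)\cdot z>0$. Indeed, $q+sz\in F$ for small $s>0$, so
\[
e\cdot(\xi+z)\ge(q+sz)\cdot(\xi+z)=H(\xi)+q\cdot z+s|z|^2>e\cdot\xi+q\cdot z .
\]
By Lemma~\ref{lem:velocities} and compactness, there are $b\in(0,a)$ and $\rho_0>0$ with the following property. If $\rho<\rho_0$, $y\in E^\perp$, $|y|\le b$, $z\in E$, $|z|\le a$ and $v\in\Gamma_\rho(\xi+y+z)$, then
\begin{equation}\label{eq:cylinder}
\dist(v,K\cap F)<\eps,\qquad\text{and}\qquad (v-q)\cdot z>0\ \text{ if }|z|=a .
\end{equation}
By \eqref{eq:flip} we may decrease $\rho_0$ so that the hypotheses on $r$ and $f$ in Lemma~\ref{lem:fork} hold with $r=\rho$ at all the points $\rho(\xi+y+z)$.

\emph{Step 2: every fiber contains a fork.} Fix such $\rho$ and $y$. Let $\pi_E$ be the orthogonal projection onto $E$, and let $\Pi$ be the nearest point projection from $E$ onto $D:=\{z\in E:|z|\le a\}$. The map
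\[
\Phi(z):=\pi_E\big(\conv\Gamma_\rho(\xi+y+z)-q\big),\qquad z\in D,
\]
has a closed graph, and its values are non-empty compact convex subsets of $D':=\{w\in E:|w|\le2\}$. By Kakutani's theorem, the map $(z,w)\mapsto\{\Pi(z-w)\}\times\Phi(z)$ has a fixed point $(z,w)\in D\times D'$. If $|z|=a$, the identity $z=\Pi(z-w)$ gives $w\cdot z\le0$, contrary to \eqref{eq:cylinder}. Thus $|z|<a$ and $w=0$.

Hence there is $q'\in\conv\Gamma_\rho(\xi+y+z)$ with $q'-q\perp E$. By \eqref{eq:cylinder} we have $\dist(q',F)<\eps$, and therefore $|q'-q|<\eps$. Every $v\in\Gamma_\rho(\xi+y+z)$ has $|v|>1-\eps$, so $|v-q'|>1-|q|-2\eps>2\alpha$. Consequently $\Gamma_\rho(\xi+y+z)$ contains two vectors $v_1,v_2$ with $|v_1-v_2|\ge2\alpha$. By Lemma~\ref{lem:fork},
\[
x_y:=\rho(\xi+y+z)\in\Sigma(u)\cap B_{\delta\rho}(\rho\xi).
\]
The projection of $x_y$ onto $E^\perp$ is $\rho(\xi+y)$. This proves the first assertion.

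\emph{Step 3: the case $k=1$.} Now $F=[e_1,e_2]$ and $K\cap F=\{e_1,e_2\}$. With $\ell:=|e_1-e_2|\le2$ we have $1-|q|\le1-|q|^2=\ell^2/4\le\ell/2$, so $\eps\le\ell/16$. The vectors $v_1,v_2$ from Step 2 cannot both lie within $\eps$ of the same endpoint. We may thus assume $|v_i-e_i|<\eps$, and \eqref{eq:wedge} becomes
\[
f(x_y+h)\le f(x_y)-e_i\cdot h+2\eps|h|\qquad\text{for }|h|\le\eps\rho/4\text{ and }i=1,2.
\]
For two parameters $y,y'$, the vector $h:=x_{y'}-x_y$ satisfies $|h|\le4a\rho\le\eps\rho/4$. We add the inequality at $x_y$ with increment $h$ and index $i$ to the inequality at $x_{y'}$ with increment $-h$ and the other index. This gives $|(e_1-e_2)\cdot h|\le4\eps|h|$, and hence $|\pi_Eh|\le|h|/4$. The points $x_y$ therefore form a Lipschitz graph over a ball of radius $b\rho$ in $E^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
By Proposition~\ref{prop:stadium}, (A) excludes (B). Write $M:=\omax(u)$ and $N:=\{x\in\R^n:\dist(x,M)<1\}$. Then $N\subset\Omega$. Every $x\in N\setminus M$ can be written as
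\begin{equation}\label{eq:normal}
x=x_0+se,\qquad x_0\in M,\quad e\in\Sph,\quad s=\dist(x,M).
\end{equation}

Suppose first that $e\in K(x_0)$ in every such representation. Then $1-s\le u(x)\le d_\Omega(x)\le1-s$, so $u=d_\Omega=1-\dist(\cdot,M)$ in $N$. In particular $u=0$ on $\partial N$, so $\partial N\cap\Omega=\emptyset$. Since $\Omega$ is connected, $N=\Omega$. It follows that $M=\ridge$ and that (A) holds.

Otherwise there is a representation \eqref{eq:normal} with $e\notin K(x_0)$. Then $e\notin P(x_0)$, and the open ball $B_s(x_0+se)$ does not meet $M$. Let $q$ be the point of $P(x_0)$ nearest to $e$, and let $\xi:=e-q\ne0$. Then $q\in F(\xi)$. Since $0\in P(x_0)$ we have $q\cdot\xi\ge0$, and therefore
\[
|q|^2\le q\cdot e<1,\qquad \xi\cdot e=1-q\cdot e>0 .
\]
The face $F(\xi)$ is a convex hull of unit vectors and contains $q$, so its dimension $k$ is at least $1$. Since $\xi\neq0$, we also have $k\le n-1$.

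Fix $0<\delta<\xi\cdot e$. For small $\rho$ the ball $B_{\delta\rho}(x_0+\rho\xi)$ is contained in $B_s(x_0+se)$, so it is disjoint from $M$. It is also contained in $B_{(|\xi|+\delta)\rho}(x_0)$. Orthogonal projections do not increase Hausdorff measure, so Theorem~\ref{thm:creases} yields (B) with $j=n-k$.

Finally, let $K(x_0)$ be finite. Then $F(\xi)$ is a polytope of positive dimension. Choose an edge of it, and a vector $\xi'$ that exposes this edge in $F(\xi)$. For small $t>0$ the edge equals $F(\xi+t\xi')$, and still $(\xi+t\xi')\cdot e>0$. We repeat the previous paragraph with $\xi+t\xi'$ in place of $\xi$ and $k=1$.
\end{proof}

\begin{example}[Square]\label{ex:square}
Let $\Omega=(-1,1)^2$. Then $K(0)=\{(\pm1,0),(0,\pm1)\}$, and every normalized ground state satisfies
\[
u(x)=1-\max(|x_1|,|x_2|)+o(|x|).
\]
Suppose that $u$ has the symmetries of the square. This is the case for variational ground states, because the first eigenvalue of the $p$-Laplacian is simple. By Lemma~\ref{lem:velocities}, for small $\rho$ a descent path from $(\rho,\rho)$ of duration $\rho$ has mean velocity close to $(1,0)$ or to $(0,1)$. Its mirror image in the diagonal is a second descent path, so Lemma~\ref{lem:fork} applies. Thus $u$ is non-differentiable at \emph{every} point of the diagonals near the center.
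\end{example}

\begin{example}[Ellipse]
Creases are not caused by corners of the boundary. Let $\Omega=\{x_1^2/a^2+x_2^2<1\}$ with $a>1$. Then $\ridge=\{0\}$ and $K(0)=\{(0,\pm1)\}$, so $F(0)$ is a segment. By Theorem~\ref{thm:creases} with $\xi=0$, every ground state is non-differentiable along a Lipschitz graph over an interval around $0$ in the major axis.
\end{example}

\section{Role of the Infinity Harmonic Potential}\label{sec:potential}

For the potential there is no analog of Lemma~\ref{lem:cones}(b). We now show that for this function the logarithmic gain of Proposition~\ref{prop:hopf} is exact, including its constant. This determines the next term in the expansion (F3) of Savin, Wang and Yu for potentials.

\begin{theorem}[Logarithmic correction]\label{thm:potential}
Let $\Omega\subset\R^n$, $n\ge2$, be a bounded domain, and let $x_0$ be an isolated point of $\ridge$. Then, as $s\downarrow0$ and uniformly in $\theta\in\Sph$,
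\[
U(x_0+s\theta)=r_\Omega-s+\frac{s}{4\log(1/s)}\Big(\dist_\Sph\big(\theta,K(x_0)\big)^2+o(1)\Big).
\]
\end{theorem}

\begin{proof}
The statement is invariant under dilations, so let $r_\Omega=1$ and $x_0=0$. We have $0\le U\le d_\Omega\le1$. A test function touching $U$ from below at a point of $\ridge$ has a local maximum there, and hence a vanishing gradient. So $U$ is infinity superharmonic in all of $\Omega$, and it is positive by (F1). Its zeros on $\Sph$ are therefore the points of $K$, and the lower bound follows from Proposition~\ref{prop:hopf}.

For the upper bound, note that the Lipschitz property of $U$ forces
\begin{equation}\label{eq:rays}
U(se)=1-s\qquad\text{for }e\in K\text{ and }0\le s\le1.
\end{equation}
Since $U$ is maximal at $0$, it is not differentiable there. By (F2) the singularity is not removable, so (F3) and \eqref{eq:rays} give $U(x)=1-|x|+o(|x|)$.

Fix $\eps\in(0,1)$. For $e\in K$ put
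\[
G_e(\theta):=\frac{1+\eps}{4}\big(\dist_\Sph(\theta,e)+\eps\big)^2,\qquad G:=\min_{e\in K}G_e .
\]
On $\Sph\setminus\{\pm e\}$ the function $G_e$ is smooth, and
\[
|\nabla G_e|^2=(1+\eps)G_e,\qquad D^2G_e(\nabla G_e,\nabla G_e)=\frac{(1+\eps)^2}{2}G_e\le2G_e .
\]
Let $w_e$ and $w$ be given by \eqref{eq:w} with $G_e$ and $G$, respectively. Choose $\tau_0>4/\eps$ so large that $\frac12\le A\le1$ in \eqref{eq:key} for all $\tau\ge\tau_0$ and all $e$. Then
\begin{equation}\label{eq:strict}
s\tau^2\Delta_\infty w_e\le G_e\Big(-\frac\eps2+\frac2\tau\Big)<0\qquad\text{for }\tau\ge\tau_0\text{ and }\theta\ne\pm e .
\end{equation}
Next choose $s_0\in(0,1)$ so small that $\cl B_{s_0}\cap\ridge=\{0\}$ and $U\le1-s_0+s_0\eps^2/(4\tau_0)$ on $\partial B_{s_0}$. Take $T:=\tau_0+\log s_0$, so that $\tau=\tau_0$ on $\partial B_{s_0}$ and $\tau>\tau_0$ inside. Then $U\le w$ on $\partial B_{s_0}$, at the origin, and on the rays \eqref{eq:rays}.

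Suppose that $U-w$ has a positive maximum over $\cl B_{s_0}$, attained at $s\theta$. Then $0<s<s_0$ and $\theta\notin K$. Let $e\in K$ be nearest to $\theta$. Since $H(\theta)\ge0$, we have $0<\dist_\Sph(\theta,e)\le\pi/2$, so $w_e$ is smooth near $s\theta$. Moreover $w_e\ge w$, with equality at $s\theta$. Hence $U-w_e$ has a local maximum at $s\theta$, which gives $\Delta_\infty w_e\ge0$ there and contradicts \eqref{eq:strict}. Thus $U\le w$ in $B_{s_0}$. Since $\eps$ is arbitrary, the upper bound follows.
\end{proof}

Theorems~\ref{thm:tangent} and~\ref{thm:potential} place the two functions at opposite ends of \eqref{eq:sandwich}.

\begin{corollary}[First-order separation]
Let $u$ be a normalized ground state, and let $x_0\in\omax(u)$ be an isolated point of $\ridge$. Then, as $x\to x_0$,
\[
U(x)=\din(x)+o(|x-x_0|),\qquad u(x)=d_\Omega(x)+o(|x-x_0|).
\]
In particular $(u-U)(x_0+h)=|h|-H_{x_0}(h)+o(|h|)$, and the leading term is positive in every direction that is not a contact direction.
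\end{corollary}

\begin{example}[Square, continued]
At distance $s$ from the center, on a diagonal of the square in Example~\ref{ex:square},
\[
U=1-s+\Big(\frac{\pi^2}{64}+o(1)\Big)\frac{s}{\log(1/s)},\qquad u=1-\frac{s}{\sqrt2}+o(s).
\]
This recovers Brustad's theorem that $U$ is not a ground state \cite{Bru}, without an explicit formula for $U$.
\end{example}

\section{Summary and Outlook}\label{sec:outlook}

We have shown that the first-order behavior of a ground state at a maximum point is determined by the directions in which the inscribed ball touches the boundary. The creases of the resulting cone are reproduced by the ground state itself. Hence differentiability outside the maximum set, and coincidence with the infinity harmonic potential, occur only in stadium-like domains.

Several questions remain open. First, we have not determined the size of the error term in Theorem~\ref{thm:tangent}, which should depend on the order of contact between the inscribed ball and the boundary. Second, our lower bounds on $\Sigma(u)$ are local. We do not know how far the creases extend from the ridge, nor whether $\Sigma(u)$ is $(n-1)$-rectifiable for every ground state in a non-convex domain. Third, Theorem~\ref{thm:potential} concerns isolated points of the high ridge, and it would be interesting to find the corresponding expansion along a ridge of positive dimension.

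\end{document}
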